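# Pointwise Consistency of the Nearest Neighbor Rule and the Density Theorem in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard sufficient condition for consistency of the $k$-nearest neighbor rule with functional data is the Besicovitch condition: almost every point is a Lebesgue point of the regression function. For a Gaussian feature distribution in a Hilbert space, Preiss showed in 1981 that this condition can fail. Tišer showed in 1988 that it holds for every regression function if the covariance eigenvalues satisfy $\lambda_{i+1}/\lambda_i\le i^{-\alpha}$ with $\alpha>5/2$.

We close the gap between these results. The Besicovitch condition holds for every regression function if and only if $\sup_i\lambda_{i+m}/\lambda_i<1$ for some $m$. The same condition characterizes consistency of the rule at almost every query. Under it, the rule is strongly consistent even when $k$ is chosen, within a wide range, as an arbitrary function of the data and the query. The main tool is a maximal inequality for balls in infinite dimension. Its $L^2$ constant is exponential in the largest number of eigenvalues in an interval $(t,2t]$, and this dependence is sharp.

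We also solve the problem when the Gaussian coordinates are replaced by uniform ones. The criterion then becomes $\sum_i\lambda_{i+m}/\lambda_i<\infty$ for some $m$. As a consequence, the risk can converge to the Bayes error for every regression function while pointwise consistency fails.

## List of Notations

Let $(e_i)$ be an orthonormal basis of a real separable Hilbert space $\Omega$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable. The feature is

$$X=\sum_{i\ge1}\sqrt{\lambda_i}\,\xi_ie_i ,$$

where the *scores* $\xi_i$ are independent and are either all standard Gaussian or all uniform on $[0,1]$. After a translation and a restriction to its support, every infinite dimensional Gaussian measure on a Hilbert space has this form. We identify a point with its sequence of scores, so $\|x-y\|^2=\sum_i\lambda_i(x_i-y_i)^2$.

| Symbol | Meaning |
|---|---|
| $\mu$ | distribution of $X$ |
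| $B(x,r)$, $V(x,r)$ | closed ball and its $\mu$-measure |
| $A_rf(x)$ | $\mu$-average of $f$ over $B(x,r)$ |
| $Mf(x)$ | maximal function $\sup_{r>0}A_r\lvert f\rvert(x)$ |
| $\kappa$ | $\sup_{t>0}\sharp\{i:t<\lambda_i\le2t\}$ |
| $\Sigma_\theta$ | sector $\{z\in\mathbb C\setminus\{0\}:\lvert\arg z\rvert\le\theta\}$ |
| $c,C$ | positive constants, which may change from line to line |

Centers of balls always lie in the support of $\mu$. Spheres have measure zero, so distance ties do not occur. If $\kappa<\infty$, then $\lambda_{i+\kappa}\le\lambda_i/2$. Conversely, $\sup_i\lambda_{i+m}/\lambda_i<1$ for some $m$ implies $\kappa<\infty$.

## An Overview

Stone [21] proved that the risk of the $k$-nearest neighbor rule converges to the Bayes error for every distribution on a Euclidean space. Devroye [9] used the differentiation theorem for measures to obtain convergence at almost every query. Cérou and Guyader [5] carried the differentiation method to metric spaces, where the conclusion of that theorem becomes a hypothesis, the Besicovitch condition.

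Their argument needs convergence of ball averages almost everywhere. Pestov [14] has shown that convergence in measure is not a substitute. Cesari and Colomboni [6] characterized Lebesgue points through nearest neighbors. Györfi, Pestov, Walk and Weiss [11] give a recent account of the pointwise and the integrated problem.

It is thus important to know which distributions of functional data satisfy the Besicovitch condition. For Gaussian measures on a Hilbert space, the following is known.

- Preiss [15] constructed a Gaussian measure for which it fails. Preiss, Riss and Tišer [16] made the failure uniform in the center of the ball.
- Preiss and Tišer [17] proved convergence *in measure* when $\lambda_{i+1}/\lambda_i\le q<1$.
- Tišer [22] proved convergence *almost everywhere*, for functions in $L^p$ with $p>1$, when $\lambda_{i+1}/\lambda_i\le i^{-\alpha}$ with $\alpha>5/2$.

To our knowledge, the almost everywhere problem has remained open between these results, even for $\lambda_i=2^{-i}$. We consider four properties and the implications among them:

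$$\begin{array}{ccc}
\boxed{\text{1. condition on }(\lambda_i)}&\Longrightarrow&\boxed{\text{2. Besicovitch property}}\\
&\nwarrow&\downarrow\\
\boxed{\text{4. consistency in risk}}&\longleftarrow&\boxed{\text{3. pointwise consistency}}
\end{array}$$

The implications $2\Rightarrow3\Rightarrow4$ are standard. Our contributions are the following.

(i) (*$1\Rightarrow2$, Gaussian scores.*) If $\kappa<\infty$, then $M$ is bounded on $L^p(\mu)$ for every $p>1$. This is the main result, and it contains Tišer's theorem.

(ii) (*$3\Rightarrow1$, Gaussian scores.*) The condition $\kappa<\infty$ cannot be weakened (Theorem 3.8).

(iii) (*$1\Leftrightarrow2\Leftrightarrow3$, uniform scores.*) Here the exact condition is $\sum_i\lambda_{i+m}/\lambda_i<\infty$ for some $m$ (Theorem 4.4).

(iv) (*$4\not\Rightarrow3$.*) Uniform scores with $\lambda_i=2^{-i}$ give a counterexample (Proposition 4.5).

Tišer approximated balls by finite dimensional ones and applied a dimension-free Euclidean maximal inequality. For (i) we make no such approximation. We dominate every ball average by Gaussian kernel averages with a *complex* bandwidth, and we estimate these in the Hermite basis.

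Chapter 1 relates differentiation to the nearest neighbor rule. Chapter 2 compares balls with Gaussian kernels. Chapters 3 and 4 treat Gaussian and uniform scores, and Chapter 5 lists some questions. The appendix states the classical results that we use.

## Chapter 1. Differentiation and the $k$-Nearest Neighbor Rule

This chapter fixes the definitions and reduces the statistical statements to statements about ball averages.

### 1.1 The differentiation property

**Definition 1.1.** The measure $\mu$ has the *Besicovitch property* if every bounded Borel function $f$ satisfies

$$\lim_{r\to0}\frac1{V(x,r)}\int_{B(x,r)}|f(y)-f(x)|\,d\mu(y)=0\quad\text{for $\mu$-a.e. }x.\tag{1.1}$$

We say that $\mu$ *has hubs* if for every $\varepsilon>0$ there is a Borel set $H$ with $\mu(H)<\varepsilon$ and

$$\limsup_{r\to0}A_r\mathbb I_H(x)=1\quad\text{for $\mu$-a.e. }x.\tag{1.2}$$

### 1.2 Pointwise consistency

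Let $Y\in\{0,1\}$ be the label and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. Given $n$ independent copies of $(X,Y)$, let $\eta_{n,k}(x)$ be the mean label of the $k$ sample points nearest to $x$. The rule is $g_{n,k}(x)=\mathbb I_{\{\eta_{n,k}(x)\ge1/2\}}$. A sequence $1\le k_n\le n$ is *admissible* if $k_n\to\infty$ and $k_n/n\to0$.

**Definition 1.2.** The rule is *pointwise consistent* if

$$\mathbb P\big(g_{n,k_n}(X)\ne Y\mid X=x\big)\to\min\{\eta(x),1-\eta(x)\}\quad\text{for $\mu$-a.e. }x.$$

It is *consistent in risk* if this convergence holds after integration in $x$.

The next lemma follows the argument of [9, 5].

**Lemma 1.3.** *Suppose that $\mu$ has the Besicovitch property. Then the rule is pointwise consistent for every $\eta$ and every admissible sequence. Moreover, if $k_n'\le k_n''$, $k'_n/\log n\to\infty$ and $k''_n/n\to0$, then almost surely*

$$\max_{k'_n\le k\le k''_n}|\eta_{n,k}(x)-\eta(x)|\to0\quad\text{for $\mu$-a.e. }x.\tag{1.3}$$

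*Proof.* Fix a point $x$ at which $\eta$ satisfies (1.1). Let $R=R_{n,k}(x)$ be the distance from $x$ to its $(k+1)$-th neighbor. Given $R$, the first $k$ labeled neighbors, taken in random order, are independent copies of $(X,Y)$ conditioned on $X\in B(x,R)$. By Hoeffding's inequality,

$$\mathbb P\big(|\eta_{n,k}(x)-A_R\eta(x)|>\varepsilon\big)\le2e^{-2k\varepsilon^2}.\tag{1.4}$$

By the strong law of large numbers, $R\to0$ almost surely along any sequence $k=o(n)$. Since $A_r\eta(x)\to\eta(x)$, the first assertion follows. For the second, note that $R$ increases with $k$. Sum (1.4) over $k\in[k_n',k_n'']$ and over $n$, and apply the Borel–Cantelli lemma and Fubini's theorem. ∎

**Lemma 1.4.** *Let $H$ satisfy (1.2) and let $Y=\mathbb I_H(X)$. If $(k_n)$ is non-decreasing and $k_n/n\to0$, then $\limsup_n\mathbb P(g_{n,k_n}(x)=1)=1$ for a.e. $x$. In particular, if $\mu(H)<1$, the rule is not pointwise consistent.*

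*Proof.* Let $0<\delta\le1/4$. Take a small $r$ with $A_r\mathbb I_H(x)\ge1-\delta$, and put $u=V(x,r)$. Let $n$ be the first index with $k_n/n\le\sqrt\delta\,u$. By monotonicity, $k_n/n\ge\sqrt\delta\,u/2$.

By Chebyshev's inequality, $B(x,r)$ contains fewer than $k_n$ sample points with probability at most $4/(nu)\le4\sqrt\delta$. By Markov's inequality, $B(x,r)\setminus H$ contains at least $k_n/2$ sample points with probability at most $2n\delta u/k_n\le4\sqrt\delta$. Hence $\mathbb P(g_{n,k_n}(x)=1)\ge1-8\sqrt\delta$. Finally, $n\to\infty$ as $r\to0$. ∎

## Chapter 2. Balls and Gaussian Kernels

The three lemmas of this chapter apply to both kinds of scores.

### 2.1 Matching a radius with a bandwidth

For $\operatorname{Re}z>0$ and $f\in L^1(\mu)$, put

$$G_zf(x)=\int e^{-z\|x-y\|^2/2}f(y)\,d\mu(y),\qquad P_zf(x)=\frac{G_zf(x)}{G_z1(x)},$$

the latter whenever the denominator is not zero. For $t>0$, the number $P_tf(x)$ is the mean of $f$ under a product probability measure $\mu^{x,t}$. Under this measure, let $\sigma^2$ be the variance of $Z=t\|x-y\|^2/2$. For a set $I$ of indices, let $\sigma_I^2$ be the variance of $Z_I=\frac t2\sum_{i\in I}\lambda_i(x_i-y_i)^2$.

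We say that $t$ and $r$ are *matched at $x$* if $r$ maximizes $e^{-tr^2/2}V(x,r)$. This is the saddle point choice familiar from exponential tilting. Log-concavity will take the place of a local limit theorem.

**Lemma 2.1.** *Fix $x$. Every $r>0$ with $V(x,r)<1$ is matched with some $t>0$. Every $t>0$ is matched with some $r>0$, and these radii tend to $0$ as $t\to\infty$. For a matched pair,*

$$V(x,r)\ge\frac{e^{tr^2/2}\,G_t1(x)}{\sqrt{12(1+\sigma^2)}}.\tag{2.1}$$

*Proof.* The measure $\mu$ is log-concave and $y\mapsto\|x-y\|^2$ is convex. Hence $s\mapsto\log V(x,\sqrt s)$ is concave on $(0,\infty)$, by Theorem A.1. If $V(x,r)<1$, this function has a positive supergradient $t/2$ at $r^2$. This $t$ is matched with $r$.

For a given $t$, a maximizing $r>0$ exists by continuity. Comparison with any radius $\varepsilon$ gives $r^2\le\varepsilon^2+\frac2t\log(1/V(x,\varepsilon))$. So $r\to0$ as $t\to\infty$.

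Let $\mathcal E$ be an independent standard exponential variable. Under $\mu^{x,t}$, the sum $Z+\mathcal E$ has variance $1+\sigma^2$ and the log-concave density

$$\psi(a)=\int_{\{Z\le a\}}e^{Z-a}\,d\mu^{x,t}=\frac{e^{-a}\,\mu\{Z\le a\}}{G_t1(x)}.$$

Its maximum is attained at $a=tr^2/2$. Theorem A.2 gives (2.1). ∎

### 2.2 Two upper bounds

**Lemma 2.2.** *Let $f\ge0$ depend only on the coordinates in a finite set $I$. If $t$ and $r$ are matched at $x$, then*

$$A_rf(x)\le\sqrt{12(1+\sigma_I^2)}\;P_tf(x).$$

*Proof.* Let $\psi_0$ be the density of $Z-Z_I+\mathcal E$ under $\mu^{x,t}$. It is log-concave, for the same reason as $\psi$. Hence $\psi_0\le(1+\sigma^2-\sigma_I^2)^{-1/2}$ by Theorem A.2. With $a=tr^2/2$, independence of the coordinates gives

$$\int_{B(x,r)}f\,d\mu=e^aG_t1(x)\int f\,\psi_0(a-Z_I)\,d\mu^{x,t}.$$

Divide by (2.1) and use $1+\sigma^2\le(1+\sigma_I^2)(1+\sigma^2-\sigma_I^2)$. ∎

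If $f$ depends on all the coordinates, this argument loses a factor of order $\sigma$, which is unbounded as $r\to0$. Complex bandwidths will recover this factor.

**Lemma 2.3.** *Let $0<b\le1$. Let $\nu$ be a positive measure and $Z$ a real function such that $e^{-Z}$ is $\nu$-integrable. For every real $a$,*

$$\nu\{Z\le a\}\le C_b\,e^a\int_{-b}^b\Big|\int e^{-(1+is)Z}\,d\nu\Big|\,ds .$$

*Proof.* For real $v$,

$$h(v):=\int_{-b}^b\Big(1-\frac{|s|}b\Big)^2e^{isv}\,ds=4b\,\frac{bv-\sin bv}{(bv)^3}\ge\frac{c_b}{1+v^2}.$$

Therefore $\mathbb I_{\{v\ge0\}}\le C_b\,e^vh(v)$. Put $v=a-Z$ and integrate with respect to $\nu$. ∎

## Chapter 3. Gaussian Scores

In this chapter the scores are standard Gaussian, and constants without a subscript are absolute. We reduce the maximal inequality for balls to one for the operators $P_z$, prove the latter, and then show that its hypothesis is necessary.

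### 3.1 Reduction to complex bandwidths

Put $\rho_i=z\lambda_i/(1+z\lambda_i)$. A Gaussian integration gives

$$G_z1(x)=\prod_i(1+z\lambda_i)^{-1/2}e^{-\rho_ix_i^2/2}\ne0 .$$

For $z=t>0$, the measure $\mu^{x,t}$ is the law of

$$y_i=\rho_ix_i+\sqrt{1-\rho_i}\,g_i,\qquad i\ge1,\tag{3.1}$$

with independent standard Gaussian variables $g_i$. Write $P^\theta f=\sup_{z\in\Sigma_\theta}|P_zf|$.

**Lemma 3.1.** *Let $0<\theta\le\pi/6$. For every sequence $(\lambda_i)$, every integrable $f\ge0$ and every $x$,*

$$Mf(x)\le C_\theta\,P^\theta f(x).$$

*Proof.* Given $r$, choose a matched $t$. By (3.1), $Z=\sum_i\frac{\rho_i}2(g_i-b_i)^2$, where $b_i=\sqrt{1-\rho_i}\,x_i$. So $\sigma^2=\sum_i\rho_i^2(\frac12+b_i^2)$. For $|s|\le1$,

$$\frac{|G_{t(1+is)}1(x)|}{G_t1(x)}=\prod_i(1+s^2\rho_i^2)^{-1/4}\exp\Big(-\frac{s^2\rho_i^2b_i^2}{2(1+s^2\rho_i^2)}\Big)\le e^{-s^2\sigma^2/4}.$$

Apply Lemma 2.3 with $d\nu=f\,d\mu$, $a=tr^2/2$ and $b=\tan\theta$. We obtain

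$$\int_{B(x,r)}f\,d\mu\le C_\theta\,e^aG_t1(x)\,P^\theta f(x)\int_{-1}^1e^{-s^2\sigma^2/4}\,ds .$$

The last integral is at most $C(1+\sigma^2)^{-1/2}$. Now divide by (2.1). ∎

### 3.2 Estimates in the Hermite basis

We begin with one coordinate. Let $\partial$ denote differentiation in the complex space $L^2$ of the standard Gaussian measure, and let $N=\partial^*\partial$. The Hermite polynomial $h_n$ satisfies $Nh_n=nh_n$, and $\partial\partial^*=N+1$.

Let $P^{(\zeta)}$ be the one dimensional version of $P_z$, with kernel $e^{-\zeta(x-y)^2/2}$, and put $\rho=\zeta/(1+\zeta)$. The generating function $E_a(x)=e^{ax-a^2/2}=\sum_na^nh_n(x)/n!$ satisfies

$$\partial E_a=aE_a,\qquad\rho^NE_a=E_{\rho a},\qquad P^{(\zeta)}E_a=e^{-\rho(1-\rho)a^2/2}E_{\rho a}.$$

Comparing coefficients, we get the following identity on polynomials:

$$P^{(\zeta)}=\rho^N\exp\big(-\tfrac12\rho(1-\rho)\partial^2\big).\tag{3.2}$$

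Logarithms and powers below take their principal values.

**Lemma 3.2.** *Let $\zeta\in\Sigma_{\pi/6}$ and $\ell=|\zeta|$. On polynomials, $P^{(\zeta)}=T\rho^{N/4}$, where*

$$\|T\|_{2\to2}\le\exp\big(C\min\{\ell,1/\ell\}^{1/4}\big),\qquad|\rho|^{1/4}\le(1+1/\ell)^{-1/5}.$$

*Proof.* Put

$$\alpha=\tfrac34\log(1/\rho),\qquad v=\rho^{1/2}+\rho,\qquad\beta=\frac{\alpha v}{1+v}=\alpha\,\frac{\rho^{1/2}(1-\rho)}{1-\rho^{3/2}} .$$

Let $T=\exp(-\alpha N-\beta\partial^2)$. It is defined on each finite dimensional space of polynomials of bounded degree. Solving $u'=-(\alpha N+\beta\partial^2)u$ with $u(0)=E_a$ gives

$$TE_a=\exp\Big(-\frac{\beta(1-e^{-2\alpha})}{2\alpha}a^2\Big)E_{e^{-\alpha}a}.$$

Replacing $a$ by $\rho^{1/4}a$, we see that $T\rho^{N/4}=P^{(\zeta)}$.

We have $\log(1/\rho)=\int_0^1(\zeta+s)^{-1}ds$. The integrand lies in $\Sigma_{\pi/6}$, and $\frac{\sqrt3}2(\ell+s)\le|\zeta+s|\le\ell+s$. Consequently,

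$$\alpha\in\Sigma_{\pi/6},\qquad|\alpha|\le\log(1+1/\ell),\qquad\log(1/|\rho|)\ge\tfrac45\log(1+1/\ell).$$

The last inequality is the second assertion of the lemma.

Next, $\rho\in\Sigma_{\pi/6}$ and $|\rho|\le\min\{1,\ell\}$. Hence $v\in\Sigma_{\pi/6}$ and $|v|\le2\min\{1,\sqrt\ell\}$. In particular, $|1+1/v|^2\ge1+\frac{\sqrt3}2+\frac14>2$. It follows that

$$|\beta|\le|\alpha|/\sqrt2\le\operatorname{Re}\alpha,\qquad|\beta|\le|\alpha||v|\le C\min\{\ell,1/\ell\}^{1/4}.$$

For a polynomial $f$,

$$|\langle\partial^2f,f\rangle|\le\|\partial f\|_2\|\partial^*f\|_2\le\langle Nf,f\rangle+\tfrac12\|f\|_2^2 .$$

Thus $\operatorname{Re}\langle(\alpha N+\beta\partial^2)f,f\rangle\ge-\frac12|\beta|\,\|f\|_2^2$. Gronwall's inequality gives $\|T\|_{2\to2}\le e^{|\beta|/2}$. ∎

We return to infinitely many coordinates, and we assume $\kappa<\infty$ until the end of Section 3.3. Let $\partial_i$ and $N_i$ act on the $i$-th coordinate. Put

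$$L=\sum_i\lambda_i^{-1}N_i,\qquad U_z=e^{-L/z},\qquad D_z=P_z-U_z .$$

The Hermite product $\prod_ih_{n_i}(x_i)$ is an eigenfunction of $L$ with eigenvalue $\sum_in_i/\lambda_i$. The semigroup $(e^{-sL})$ is a product of Ornstein–Uhlenbeck semigroups, so it is a symmetric Markov semigroup. For $l\in\mathbb Z$, let $\Pi_l$ be the spectral projection of $L$ for the interval $(2^{l-1},2^l]$.

**Lemma 3.3.** *For $z\in\Sigma_{\pi/6}$, we have $\|P_z\|_{2\to2}\le e^{C\kappa}$ and*

$$\|D_z\Pi_l\|_{2\to2}\le e^{C\kappa}\min\{2^l/|z|,\ |z|/2^l\}^{1/5}.$$

*Proof.* Put $\ell_i=|z|\lambda_i$. Grouping the $\ell_i$ into dyadic intervals gives

$$\sum_i\min\{\ell_i,1/\ell_i\}^{1/4}\le C\kappa.\tag{3.3}$$

On polynomials in finitely many coordinates, $P_z$ is the tensor product of the operators $P^{(z\lambda_i)}$. We also have $\prod_i(1+1/\ell_i)^{n_i}\ge1+\sum_in_i/\ell_i$. So Lemma 3.2 and (3.3) yield

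$$\|P_zf\|_2\le e^{C\kappa}\,\big\|(1+L/|z|)^{-1/5}f\big\|_2 .$$

This extends to all $f\in L^2$, because $f_n\to f$ in $L^2$ implies $P_zf_n\to P_zf$ pointwise. Since $\|U_z\Pi_l\|_{2\to2}\le e^{-c2^l/|z|}$, the case $2^l\ge|z|$ is proved.

Suppose now that $\delta=2^l/|z|\le1$. Let $\mathcal H$ be the span of the Hermite products with eigenvalue at most $2^l$. This space is finite dimensional and invariant under every $\partial_i$. Put $\epsilon_i=\rho_i(1-\rho_i)$, so that $|\epsilon_i|\le\min\{\ell_i,1/\ell_i\}$. For unit vectors $f,g\in\mathcal H$,

$$\Big|\sum_i\epsilon_i\langle\partial_i^2f,g\rangle\Big|\le\Big(\sum_i|\epsilon_i|\langle N_if,f\rangle\Big)^{1/2}\Big(\sum_i|\epsilon_i|\big(\langle N_ig,g\rangle+1\big)\Big)^{1/2}\le\sqrt{\delta(\delta+C\kappa)} .$$

For a Hermite product in $\mathcal H$, we also have

$$\Big|1-\prod_i\rho_i^{n_i}\Big|\le\sum_in_i|1-\rho_i|\le\delta .$$

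By (3.2), the norm of $P_z-I$ on $\mathcal H$ is at most $e^{C\kappa}\sqrt\delta$. The norm of $U_z-I$ on $\mathcal H$ is at most $\delta$. ∎

### 3.3 The maximal inequality

We control the difference from a semigroup by a square function, as Bourgain [4] did for convex bodies. Put $\Delta_j=U_{2^j}-U_{2^{j-1}}$. Define the sequence-valued operators

$$S(w)f=(D_{2^jw}f)_{j\in\mathbb Z},\qquad S_m(w)f=(D_{2^jw}\Delta_{j+m}f)_{j\in\mathbb Z}.$$

Since $D_z1=0$ and $\sum_j\Delta_jf=f-\int f\,d\mu$, we have $S(w)=\sum_{m\in\mathbb Z}S_m(w)$. The norms of $S(w)$ and $S(2w)$ are equal.

**Lemma 3.4.** *If $w\in\Sigma_{\pi/6}$ and $1\le|w|\le2$, then*

$$\|S_m(w)f\|_{L^2(\ell^2)}\le e^{C\kappa}2^{-|m|/5}\|f\|_2 .$$

*Consequently, $\|S(w)f\|_{L^2(\ell^2)}\le e^{C\kappa}\|f\|_2$ for all $w\in\Sigma_{\pi/6}$.*

*Proof.* The operators $\Delta_j$ and $\Pi_l$ commute. The inequality $e^{-u}-e^{-2u}\le\min\{u,1/u\}$ gives $\|\Delta_j\Pi_l\|_{2\to2}\le2^{1-|j-l|}$. By Lemma 3.3,

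$$\|D_{2^jw}\Delta_{j+m}f\|_2\le e^{C\kappa}\sum_l2^{-|j-l|/5}\,2^{-|j+m-l|}\,\|\Pi_lf\|_2 .$$

The sum is a convolution with a sequence of $\ell^1$ norm at most $C2^{-|m|/5}$. Apply Young's inequality and $\sum_l\|\Pi_lf\|_2^2\le\|f\|_2^2$. ∎

**Lemma 3.5.** *Let $1<p\le2$ and $0<\theta\le\pi/6$, with $\theta<\pi(1-1/p)$. Suppose that $S(w):L^p\to L^p(\ell^2)$ has norm at most $K$ for all $w\in\Sigma_\theta$. Then*

$$\|P^{\theta/2}f\|_p\le C_{p,\theta}(1+K)\|f\|_p .$$

*Proof.* By Fatou's lemma we may assume that $f$ is a polynomial. Then $z\mapsto D_zf(x)$ is analytic in the right half-plane.

Write $z\in\Sigma_{\theta/2}$ as $2^jw_0$ with $1\le|w_0|\le2$. The set $\mathcal W=\{w\in\Sigma_\theta:\frac12\le|w|\le3\}$ contains a disc of radius $c_\theta$ around $w_0$. By the mean value property,

$$|D_zf(x)|\le C_\theta\int_{\mathcal W}\|S(w)f(x)\|_{\ell^2}\,d\mathrm{area}(w).$$

The right side does not depend on $z$. By Minkowski's inequality, its $L^p$ norm is at most $C_\theta K\|f\|_p$. The remaining term $\sup_{z\in\Sigma_{\theta/2}}|U_zf|$ is controlled by Theorem A.3(i). ∎

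**Proposition 3.6.** *If $\kappa<\infty$, then $\|Mf\|_2\le e^{C\kappa}\|f\|_2$, and $M$ is bounded on $L^p(\mu)$ for every $p>1$.*

*Proof.* The $L^2$ bound follows from Lemmas 3.1, 3.4 and 3.5. The case $p>2$ follows from it by Jensen's inequality.

For $p<2$ we use the bootstrap argument of Duoandikoetxea and Rubio de Francia [10]. Call $q\in(1,2]$ *good* if $P^\theta$ is bounded on $L^q$ for some $\theta>0$. We know that $2$ is good. Let $q$ be good, and define $q_1$ by $1/q_1=1/2+1/(2q)$. We show that every $p\in(q_1,2)$ is good. In the interpolations below, we restrict $j$ to a finite set. The bounds do not depend on this set.

Let $t>0$. If $x$ has law $\mu$, then the variables $y_i$ in (3.1) are independent centered Gaussians with variances $1-\rho_i(1-\rho_i)\in[\frac34,1]$. The density of their joint law with respect to $\mu$ is at most

$$\prod_i\big(1-\rho_i(1-\rho_i)\big)^{-1/2}\le e^{C\kappa}.$$

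So $\|P_t\|_{1\to1}\le e^{C\kappa}$. For real $w>0$, the operator $(f_j)\mapsto(P_{2^jw}f_j)$ is therefore bounded on $L^1(\ell^1)$. It is bounded on $L^q(\ell^\infty)$ as well, because each $P_t$ is positive and $q$ is good. By interpolation, it is bounded on $L^{q_1}(\ell^2)$, uniformly in $w$. The same holds with $U$ in place of $P$.

Theorem A.3(ii) now shows that $S_m(w):L^{q_1}\to L^{q_1}(\ell^2)$ is bounded uniformly in $m$ and in $w\in[1,2]$. Choose $q_2\in(q_1,p)$. Interpolation with Lemma 3.4 gives $L^{q_2}$ bounds that are summable in $m$. Hence $S(w):L^{q_2}\to L^{q_2}(\ell^2)$ is bounded uniformly in $w>0$.

Apply Stein's interpolation theorem in the variable $\log w$, between the positive axis and the rays $\arg w=\pm\pi/6$. For $|\arg w|=\tau\pi/6$ with $0\le\tau\le1$, it gives a uniform bound for $S(w)$ at the exponent $p_\tau$ defined by $1/p_\tau=(1-\tau)/q_2+\tau/2$. For small $\tau$ we have $p_\tau<p$. One more interpolation with the $L^2$ bound shows that $S(w):L^p\to L^p(\ell^2)$ is uniformly bounded in a narrow sector. By Lemma 3.5, $p$ is good.

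Since $1-1/q_1=\frac12(1-1/q)$, iteration shows that every $p\in(1,2]$ is good. Lemma 3.1 completes the proof. ∎

### 3.4 A necessary and sufficient condition

The obstruction comes from large groups of comparable eigenvalues, in the spirit of Preiss' construction [15]. For the standard Gaussian measure on $\mathbb R^n$, exponential growth of the norm of $M$ is due to Criado and Sjögren [8].

**Lemma 3.7.** *If $\kappa<\infty$, then $\|M\|_{2\to2}\ge ce^{c\kappa}$. If $\kappa=\infty$, then $\mu$ has hubs.*

*Proof.* Let $I$ be a set of $m$ indices with $1<t\lambda_i\le2$ for some $t$. Put $H_I=\{y:\sum_{i\in I}y_i^2\le8m/9\}$. If $x$ has law $\mu$, then the variables $y_i$, $i\in I$, in (3.1) have variances at most $7/9$. The chi-square tail bounds give

$$\mu(H_I)\le e^{-cm},\qquad\int P_t\mathbb I_{H_I^c}\,d\mu\le e^{-cm}.$$

Let $F_I=\sqrt{12(1+\sigma_I^2)}\,P_t\mathbb I_{H_I^c}$. The formula for the variance in the proof of Lemma 3.1 gives $\int\sigma_I^2\,d\mu\le m$. By the Cauchy–Schwarz inequality, $\int F_I\,d\mu\le Ce^{-cm}$. By Lemma 2.2,

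$$A_r\mathbb I_{H_I}(x)\ge1-F_I(x)\quad\text{whenever $r$ is matched with $t$ at $x$}.$$

If $\kappa$ is finite and large, take $m=\kappa$. Then $\|M\mathbb I_{H_I}\|_2\ge1/2$, which gives the first assertion. For small $\kappa$, use $\|M\|_{2\to2}\ge1$.

If $\kappa=\infty$, choose such a pair $(I_m,t_m)$ for every $m$. We have $t_m\to\infty$, since $m/t_m\le\sum_i\lambda_i$. So the matched radii tend to zero, and $F_{I_m}\to0$ almost everywhere. The set $H=\bigcup_{m\ge m_0}H_{I_m}$ satisfies (1.2), and its measure tends to zero as $m_0\to\infty$. ∎

We can now state the main theorem.

**Theorem 3.8.** *For Gaussian scores, the following are equivalent.*

*(i) $\sup_i\lambda_{i+m}/\lambda_i<1$ for some $m$, that is, $\kappa<\infty$.*

*(ii) The maximal operator $M$ is bounded on $L^p(\mu)$ for every $p>1$.*

*(iii) Every $f\in L^p(\mu)$ with $p>1$ satisfies (1.1).*

*(iv) The measure $\mu$ has the Besicovitch property.*

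*(v) For every admissible sequence and every $\eta$, the nearest neighbor rule is pointwise consistent.*

*(vi) For some non-decreasing admissible sequence, the rule is pointwise consistent for every $\eta$.*

*In this case, $ce^{c\kappa}\le\|M\|_{2\to2}\le e^{C\kappa}$.*

*Proof.* Proposition 3.6 gives (i)⇒(ii). For a bounded continuous function $f_0$, the upper limit of the averages in (1.1) is at most

$$\limsup_{r\to0}A_r|f-f_0|(x)+|f-f_0|(x).\tag{3.4}$$

Such functions are dense in $L^p$ for $p<\infty$, so (ii)⇒(iii). The implications (iii)⇒(iv) and (v)⇒(vi) are immediate, and (iv)⇒(v) is Lemma 1.3. Lemmas 3.7 and 1.4 give (vi)⇒(i). The norm estimates are in Proposition 3.6 and Lemma 3.7. ∎

### 3.5 Some remarks

**Remark 3.9.** Under (i), the uniform convergence (1.3) holds. So $k$ may be any measurable function of the sample and the query with values in $[k_n',k_n'']$. The estimate then converges at almost every query, and the conditional risk converges almost surely to the Bayes error. This covers local choices of $k$ such as those in [1, 12], once they are restricted to that range. △

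**Remark 3.10.** Under (i), every probability measure $h\,d\mu$ with $h\in L^p(\mu)$, $p>1$, has the Besicovitch property. Indeed,

$$A_r\big(h|\eta-\eta(x)|\big)(x)\le A_r|h-h(x)|(x)+h(x)A_r|\eta-\eta(x)|(x)\to0,$$

while $A_rh(x)\to h(x)$. So Lemma 1.3 also applies to all these feature distributions. △

**Remark 3.11.** Consider the Gaussian process with squared exponential covariance, in $L^2$ of a Gaussian weight on the line. Its eigenvalues form a geometric sequence [18, Section 4.3]. It satisfies (i), although it does not satisfy Tišer's condition. Brownian motion in $L^2[0,1]$ has $\lambda_i\asymp i^{-2}$ and violates (i). △

## Chapter 4. Uniform Scores

In this chapter the scores are uniform on $[0,1]$, and constants may depend on $(\lambda_i)$. A second obstruction appears: at rare scales, a typical point lies close to many faces of the cube. These scales do not affect the limiting risk, but they can destroy pointwise convergence.

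### 4.1 Comparison with ellipsoids

Let $\omega_d$ be the volume of the Euclidean unit ball in $\mathbb R^d$. The ellipsoid $\mathcal E_d(r)=\{u\in\mathbb R^d:\sum_{i\le d}\lambda_iu_i^2\le r^2\}$ has volume

$$v_d(r)=\omega_dr^d\prod_{i\le d}\lambda_i^{-1/2}.$$

As in [22], we pass to conditional expectations given the first $d$ coordinates.

**Lemma 4.1.** *Let $1<p<\infty$ and $0\le f\in L^p(\mu)$. There is a function $f^\sharp$ with $\|f^\sharp\|_p\le C_p\|f\|_p$ such that, for all $x$, $r$ and $d$,*

$$\int_{B(x,r)}f\,d\mu\le v_d(r)\,f^\sharp(x).$$

*Proof.* Let $f_d$ be the conditional expectation of $f$ given the first $d$ coordinates. Extend it to $\mathbb R^d$ so that it is even and $2$-periodic in each variable. The integral over the ball is at most $\int_{\mathcal E_d(r)}f_d(x+u)\,du$.

Let $U_z=e^{-L/z}$, where now $L=-\frac12\sum_i\lambda_i^{-1}\partial_i^2$ with Neumann boundary conditions. By the reflection formula for the heat kernel,

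$$\int_{\mathbb R^d}e^{-z\sum_{i\le d}\lambda_iu_i^2/2}f_d(x+u)\,du=(2\pi/z)^{d/2}\prod_{i\le d}\lambda_i^{-1/2}\;U_zf_d(x).$$

Fix an angle $\theta\le\pi/6$ allowed by Theorem A.3(i). Apply Lemma 2.3 with $d\nu=f_d(x+u)\,du$, $Z=\frac d{2r^2}\sum_{i\le d}\lambda_iu_i^2$, $a=d/2$ and $b=\tan\theta$. We have

$$\int_{-1}^1(1+s^2)^{-d/4}ds\le\frac C{\sqrt d},\qquad\frac{(2\pi e/d)^{d/2}}{\sqrt d}\le C\omega_d ,$$

the second inequality by Stirling's formula. This proves the required pointwise bound with

$$f^\sharp=C_\theta\sup_d\sup_{z\in\Sigma_\theta}|U_zf_d| .$$

The semigroup commutes with the conditional expectations. Hence $\sup_z|U_zf_d|\le(\sup_z|U_zf|)_d$ almost everywhere. Doob's inequality and Theorem A.3(i) give the norm bound. ∎

Suppose that $\kappa<\infty$. For $i\le d$ put $w_{i,d}=\lambda_d/\lambda_i$. For each $a>0$, the sums $\sum_{i\le d}w_{i,d}^a$ are bounded in $d$. Choose $c_0>0$ such that $32c_0\sum_{i\le d}w_{i,d}^{1/2}\le1$ for all $d$. Define

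$$r_d^2=c_0d\lambda_{d+1},\qquad J_d(x)=\big\{i\le d:\min\{x_i,1-x_i\}<\tfrac12w_{i,d}^{1/4}\big\}.$$

For fixed $d$, the events $\{i\in J_d\}$ are independent and have probabilities $w_{i,d}^{1/4}$.

**Lemma 4.2.** *Suppose that $\kappa<\infty$. If $d$ is large enough and $r_d\le r\le2r_{d-1}$, then for every $x$,*

$$V(x,r)\ge c\,2^{-\sharp J_d(x)}\,v_d(r).$$

*Proof.* The coordinates beyond $d$ contribute at most $\sum_{i>d}\lambda_i\le2\kappa\lambda_{d+1}$ to a squared distance. Put $s^2=r^2-2\kappa\lambda_{d+1}$. Then $s^2\ge r^2(1-2\kappa/(c_0d))$, so $v_d(s)\ge c\,v_d(r)$ for large $d$. If $u$ is uniform on $\mathcal E_d(s)$, then

$$V(x,r)\ge v_d(s)\,\mathbb P\big(x_i+u_i\in[0,1]\text{ for all }i\le d\big).$$

We have $\mathbb Eu_i^2=s^2/((d+2)\lambda_i)\le4c_0w_{i,d}$. By Chebyshev's inequality and the choice of $c_0$, with probability at least $1/2$ we have $|u_i|\le\frac12w_{i,d}^{1/4}$ for all $i\le d$.

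On this event, $x+u$ lies in the cube provided that $u_i$ points towards $1/2$ for each $i\in J_d(x)$. The signs of the $u_i$ are independent and fair, and they are independent of the absolute values. So the probability in the display is at least $2^{-1-\sharp J_d(x)}$. ∎

### 4.2 The effect of a corner

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Near an endpoint of $[0,1]$, the Gaussian kernel is described by the Markov kernel

$$Q(x,dy)=\frac{\phi(y-x)}{\Phi(x)}\,dy,\qquad x,y\ge0 .$$

We show that $Q$ can decrease entropy. Its tensor powers then send a large set into a much smaller one.

**Lemma 4.3.** *For every large $m$ there are bounded Borel sets $K,W\subset[0,\infty)^m$ of positive volume such that*

$$\operatorname{vol}W\le2e^{-cm}\operatorname{vol}K,\qquad Q^{\otimes m}(x,W^c)\le C/m\quad\text{for all }x\in K .$$

*Proof.* Let $x$ have density $\pi_0(x)=R^{-1}e^{-x/R}$, and let $y$ be drawn from $Q(x,\cdot)$. The density of $y$ is $\pi_1=\pi_0h_R$, where

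$$h_R(y)=\int_0^\infty e^{(y-x)/R}\,\frac{\phi(y-x)}{\Phi(x)}\,dx .$$

For fixed $R$, the function $h_R$ is bounded above and bounded away from zero. As $R\to\infty$, it converges uniformly on $[0,1]$ to a continuous function whose value at $0$ is $\log2\ne1$. Hence, for large $R$,

$$\mathrm{KL}(\pi_1\|\pi_0)=\int\pi_0\,(h_R\log h_R-h_R+1)\ge c/R .$$

Also $\mathbb Ey-\mathbb Ex=\mathbb E[\phi(x)/\Phi(x)]\le(\log2)/R$. The differential entropies $s_0,s_1$ of $\pi_0,\pi_1$ therefore satisfy

$$s_1-s_0=\frac{\mathbb Ey-\mathbb Ex}R-\mathrm{KL}(\pi_1\|\pi_0)\le\frac{\log2}{R^2}-\frac cR .$$

Fix $R$ so large that $\delta=(s_0-s_1)/3>0$.

Let $W=\{y:\pi_1^{\otimes m}(y)\ge e^{-m(s_1+\delta)}\}$. This set is bounded and has volume at most $e^{m(s_1+\delta)}$. The variable $\log\pi_1(y)$ has finite variance. By Chebyshev's inequality, $W^c$ has $\pi_1^{\otimes m}$-probability at most $C_1/m$. Let

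$$K=\big\{x:\ |\log\pi_0^{\otimes m}(x)+ms_0|\le\delta m,\ \ Q^{\otimes m}(x,W^c)\le4C_1/m\big\}.$$

This set is bounded. By the inequalities of Chebyshev and Markov, its $\pi_0^{\otimes m}$-probability is at least $1/2$ for large $m$. So its volume is at least $\frac12e^{m(s_0-\delta)}$. ∎

### 4.3 A necessary and sufficient condition

**Theorem 4.4.** *For uniform scores, each of the statements (iii)–(vi) of Theorem 3.8 is equivalent to*

$$\sum_i\lambda_{i+m}/\lambda_i<\infty\quad\text{for some }m.\tag{4.1}$$

*Proof.* It suffices to show that (4.1) implies (iii), and that $\mu$ has hubs when (4.1) fails.

*Sufficiency.* Assume (4.1). Then $\kappa<\infty$, and

$$\sum_{i\le d-m}w_{i,d}^{1/4}\le C(\lambda_d/\lambda_{d-m})^{1/4}.$$

By independence, $J_d$ contains at least four indices $i\le d-m$ with probability at most $C\lambda_d/\lambda_{d-m}$. This bound is summable in $d$. So for almost every $x$ we have $\sharp J_d(x)\le m+3$ for all large $d$.

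For small $r$, let $d$ be the first index with $r_d\le r$. Then $r<r_{d-1}$, and $d\to\infty$ as $r\to0$. For $0\le f\in L^p$, Lemmas 4.1 and 4.2 give $\limsup_{r\to0}A_rf\le Cf^\sharp$ almost everywhere. Statement (iii) follows from (3.4).

*Necessity.* Assume that (4.1) fails. The inequality of arithmetic and geometric means gives

$$\frac{\lambda_{i+m^2}}{\lambda_i}\le\frac1m\sum_{j=0}^{m-1}\Big(\frac{\lambda_{i+(j+1)m}}{\lambda_{i+jm}}\Big)^m .$$

Hence $\sum_i(\lambda_{i+m}/\lambda_i)^m=\infty$ for every $m$.

Fix a large $m$. Take $K$ and $W$ from Lemma 4.3, and choose $T\ge1$ such that both lie in $[0,T]^m$. For the block $I=\{i+1,\dots,i+m\}$, put $t_i=T^2/\lambda_{i+m}$ and $T_j=\sqrt{t_i\lambda_j}\ge T$ for $j\in I$. Let $K_i$ and $W_i$ consist of the points $x$ for which $(T_jx_j)_{j\in I}$ belongs to $K$ and to $W$, respectively. Then

$$\mu(W_i)\le2e^{-cm}\mu(K_i),\qquad\mu(K_i)=\frac{\operatorname{vol}K}{\prod_{j\in I}T_j}\ge\frac{\operatorname{vol}K}{T^m}\Big(\frac{\lambda_{i+m}}{\lambda_i}\Big)^m.\tag{4.2}$$

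Under $\mu^{x,t_i}$, the vector $(T_jy_j)_{j\in I}$ has the law $Q^{\otimes m}((T_jx_j)_{j\in I},\cdot)$ conditioned on the box $\prod_j[0,T_j]$. This box contains $W$. Therefore $P_{t_i}\mathbb I_{W_i^c}\le C/m$ on $K_i$.

Each variable $T_j(y_j-x_j)$ is a standard Gaussian conditioned on an interval containing $0$. Its fourth moment is at most $3$, so $\sigma_I^2\le m$. By Lemma 2.2,

$$A_r\mathbb I_{W_i}(x)\ge1-C/\sqrt m\quad\text{if $x\in K_i$ and $r$ is matched with $t_i$ at $x$}.\tag{4.3}$$

By (4.2), the series $\sum_i\mu(K_i)$ diverges along some residue class modulo $m$. Within this class the events $K_i$ are independent. Choose finitely many indices $i\ge m$ in the class such that $m\le\sum\mu(K_i)\le m+1$. The union of these sets $K_i$ has measure at least $1-e^{-m}$. The union $H_m$ of the corresponding sets $W_i$ has measure at most $2(m+1)e^{-cm}$.

By the Borel–Cantelli lemma, for almost every $x$ and all large $m$, the point $x$ belongs to one of the chosen sets $K_i$. The radii in (4.3) tend to zero, because $t_i\ge1/\lambda_m$. Thus $H=\bigcup_{m\ge m_0}H_m$ satisfies (1.2), and its measure tends to zero as $m_0\to\infty$. ∎

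In particular, the cube with sides $1/i$, proposed in [13] as a possible counterexample, does not have the Besicovitch property.

### 4.4 Consistency in risk is strictly weaker

**Proposition 4.5.** *For uniform scores with $\kappa<\infty$, the rule is consistent in risk for every $\eta$ and every admissible sequence. This applies to $\lambda_i=2^{-i}$, for which (4.1) fails.*

*Proof.* For small $u>0$, let $r(x,u)$ be a radius with $V(x,r(x,u))=u$. The corresponding ball average does not depend on the choice of this radius.

Since $c_0\le1/32$, we have $v_d(r_d)\le(2\pi ec_0)^{d/2}\to0$. Let $d=d(u)$ be the first index with $v_d(r_d)\le u$. Then $d\to\infty$ as $u\to0$, and $V(x,r_d)\le u$. Moreover,

$$v_d(2r_{d-1})=2^d\,\frac{\omega_d}{\omega_{d-1}}\sqrt{c_0(d-1)}\;v_{d-1}(r_{d-1})\ge c\,2^du .$$

The expectation of $\sharp J_d$ is bounded in $d$. By Lemma 4.2, $V(x,2r_{d-1})>u$ outside a set of measure $o(1)$. Outside this set we may take $r_d\le r(x,u)\le2r_{d-1}$, and then

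$$A_{r(x,u)}f(x)\le C\,2^{\sharp J_d(x)}f^\sharp(x)\qquad\text{for }0\le f\in L^2 .$$

Apply this to $f=|\eta-\eta_0|$, where $\eta_0$ is bounded, continuous and close to $\eta$ in $L^2$. Since the variables $\sharp J_d$ are tight, $A_{r(x,u)}\eta(x)\to\eta(x)$ in measure as $u\to0$. By boundedness, the convergence also holds in $L^1(\mu)$.

For every $x$, the variable $V(x,R_{n,k}(x))$ has the law $\mathrm{Beta}(k+1,n-k)$. It tends to zero in probability along an admissible sequence. Together with (1.4), this gives $\mathbb E|\eta_{n,k_n}(X)-\eta(X)|\to0$. The excess risk is at most twice this quantity. ∎

## Chapter 5. Future Prospects

We leave the following questions open.

(I) Our results need $p>1$. Does (1.1) hold for all $f\in L^1(\mu)$ for some infinite dimensional Gaussian measure on a Hilbert space? This would extend Remark 3.10 to every absolutely continuous feature distribution.

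(II) Gaussian and uniform scores lead to different criteria. The results of Chapter 2 use only independence and log-concavity. What is the criterion for a general log-concave score density?

(III) The formula (3.2) depends on the norm being a Hilbert norm. Is there a counterpart of Proposition 3.6 for Gaussian measures on Banach spaces, in analogy with Bourgain's theorem [4] for arbitrary symmetric convex bodies?

## Appendix. Auxiliary Notions and Results

Besides standard interpolation theory and elementary probability inequalities, we use the following three results.

**Theorem A.1** (Borell [3]). *A Borel probability measure on a separable Hilbert space whose finite dimensional marginals are log-concave is log-concave. In particular, if $F$ is continuous and convex, then $s\mapsto\mu\{F\le s\}$ is a log-concave function.*

**Theorem A.2** (see Bobkov and Chistyakov [2]). *A log-concave probability density $\psi$ on $\mathbb R$ with variance $v$ satisfies $(12v)^{-1/2}\le\sup\psi\le v^{-1/2}$.*

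**Theorem A.3** (Stein [19], Cowling [7]). *Let $(T_s)$ be a strongly continuous semigroup of self-adjoint, positivity preserving operators on $L^2$ of a probability space, with $T_s1=1$. Let $1<p<\infty$.*

*(i) If $0<\theta<\pi\big(\frac12-|\frac1p-\frac12|\big)$, then $\big\|\sup_{z\in\Sigma_\theta}|T_zf|\big\|_p\le C_{p,\theta}\|f\|_p$.*

*(ii) We have $\big\|\big(\sum_{j\in\mathbb Z}|T_{2^j}f-T_{2^{j+1}}f|^2\big)^{1/2}\big\|_p\le C_p\|f\|_p$.*

*The constants do not depend on the semigroup.*

Part (ii) follows from Stein's bound for $(\int_0^\infty s|\partial_sT_sf|^2ds)^{1/2}$ by the Cauchy–Schwarz inequality. The use of the heat semigroup to bound averages over high dimensional balls goes back to Stein and Strömberg [20].
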